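# WHEN THE PRECONDITIONED LANCZOS ALGORITHM CANNOT MISS THE SMALLEST EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Morgan and Scott proved that their preconditioned Lanczos algorithm converges quadratically to some eigenvalue of a symmetric matrix, provided that the preconditioners and their inverses are bounded. Conditions are given here that identify the limit. Each fixed positive definite preconditioner determines a threshold, which is positive for almost all preconditioners. If the tolerance of the inner iteration is below the threshold, then in exact arithmetic the algorithm converges to the smallest eigenvalue from every starting vector that is not an eigenvector. The outer iteration satisfies a doubly exponential error bound that is uniform in the starting vector. When the interior eigenvalues are simple, the threshold is sharp for almost all preconditioners, and a generic, sufficiently large rank-one term raises it above the tolerance of the original algorithm. In addition, the boundedness hypothesis for convergence to an eigenvalue is replaced by a sharp growth condition, and the best constant in the quadratic estimate is found.

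**Key words.** eigenvalues, Lanczos, preconditioning, global convergence, inner-outer iteration

**AMS subject classifications.** 65F15, 15A18

## 1. Introduction.

Let $A$ be a real symmetric matrix of order $n$, with distinct eigenvalues $\lambda_1<\dots<\lambda_s$, $s\ge2$. The eigenvalues $\lambda_2,\dots,\lambda_{s-1}$ will be called *interior*. The preconditioned Lanczos (PL) algorithm of Morgan and Scott [12] is intended to compute $\lambda_1$. Its inner iteration is cut short, so it may settle on an interior eigenvalue instead. We give a criterion that excludes this for all starting vectors other than the eigenvectors themselves.

The rest of this section reviews earlier work and summarizes the results. Section 2 states the algorithm and draws two consequences from its stopping test. Section 3 contains the convergence theorems. Section 4 comments on implementation and gives examples showing sharpness.

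The double iteration goes back to Scott [14], who proved global and asymptotically quadratic convergence when each inner problem is solved exactly for its smallest eigenpair. In that form the method is an instance of Dinkelbach's iteration [5]. Knyazev analyzed preconditioned versions with finitely many inner steps; see [9, Chap. 4] and [10]. Morgan and Scott treated variable preconditioners $M_k$ and an adaptive stopping test. They showed that if $M_k$ and $M_k^{-1}$ are bounded, the Rayleigh quotients converge to an eigenvalue at an asymptotically quadratic rate. They argued informally that this eigenvalue is very likely to be $\lambda_1$.

For related methods, convergence to *some* eigenvalue is known under weak hypotheses [3], [7]. Results that identify the limit restrict the starting vector. The unpreconditioned restarted Lanczos method needs a nonzero component along the desired eigenvector [1], [16]. With preconditioning, the usual assumption is that the initial Rayleigh quotient is below $\lambda_2$, or closer still to $\lambda_1$ [7], [11], [15], [17]. Alimisis, Kressner, Shao, and Vandereycken [2] replace this by a condition on the initial angle, for a variant of preconditioned inverse iteration. Knyazev [9, §1.3] points out that for the steepest ascent method no error bound uniform in the starting vector holds in general.

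Our main result, Theorem 3, is such a uniform bound for PL. Let $\tau$ be the relative tolerance in the stopping test, so that $\tau=1$ in [12]. For a fixed preconditioner $M$ we define a number $\tau_*(M)$ and prove that, if $\tau<\tau_*(M)$, the Rayleigh quotients satisfy

$$
\rho_k-\lambda_1\le(\lambda_2-\lambda_1)\,16^{-2^{k-K}},\qquad k\ge K,
$$

with an explicit $K$ that can be chosen independently of the starting vector. That vector may be orthogonal to the eigenspace of $\lambda_1$, or arbitrarily close to a wrong eigenvector. It must only not be an eigenvector. The reason is that the eigenvectors of the preconditioned matrix move when the shift is updated. An inner solution that is accurate for one shift therefore carries, at the next shift, a component that the Lanczos iteration must detect.

The threshold is positive for almost every $M$ (Theorem 4). If the interior eigenvalues are simple, it is sharp for almost every $M$ (Example 3), and a single rank-one change of any given $M$ makes it exceed 1 (Theorem 4). The bound then applies to the algorithm exactly as it is stated in [12]. For arbitrary $A$ and preconditioners bounded as in [12], arbitrarily small random rank-one changes almost surely exclude an infinite iteration with a wrong limit (Theorem 5). Finally, Theorems 1 and 2 give sharp forms of the two theorems of [12], with no assumption on the threshold.

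Exact arithmetic is assumed throughout. All iteration counts refer to the outer loop.

## 2. The PL Algorithm and its stopping test.

Unmarked norms are Euclidean, and $\|x\|_M=(x^TMx)^{1/2}$. We fix a tolerance $0<\tau\le1$.

**THE PL ALGORITHM.** Start from a unit vector $x_0$. For $k=0,1,2,\dots$, carry out steps 1 to 4.

1. Put $\rho_k=x_k^TAx_k$ and $r_k=(A-\rho_kI)x_k$. If $r_k=0$, halt.
2. Select a symmetric positive definite $M_k$ with Cholesky factor $L_k$, and put $W_k=L_k^{-1}(A-\rho_kI)L_k^{-T}$.
3. Apply the Lanczos iteration to $W_k$, starting from $L_k^Tx_k$. Stop when the smallest Ritz value $\theta_k$, its unit Ritz vector $y_k$, and the residual $f_k=W_ky_k-\theta_ky_k$ satisfy
$$
\|f_k\|<-\tau\theta_k. \tag{1}
$$
4. Put $x_{k+1}=L_k^{-T}y_k/\|L_k^{-T}y_k\|$.

After a halt, the sequence $\rho_k$ is continued as a constant. If $r_k\ne0$, the Lanczos starting vector has Rayleigh quotient zero and is not an eigenvector of $W_k$. The smallest Ritz value is then negative from the second step on, so (1) holds at the latest when the Krylov subspace becomes invariant.

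With $\mu_k=\|x_{k+1}\|_{M_k}$, we have $y_k=L_k^Tx_{k+1}/\mu_k$ and

$$
d_k\equiv\rho_k-\rho_{k+1}=\mu_k^2|\theta_k|>0. \tag{2}
$$

Let $\kappa_k$ be the condition number of $M_k$, and define

$$
c(\kappa,\tau)=\sinh\left(\operatorname{arsinh}\tau+\tfrac12\log\kappa\right)\le\tfrac54\sqrt\kappa .
$$

The first lemma transfers the stopping test from $W_k$ to $A$. It is a version of the generalized Wielandt inequality [8, §7.4].

**LEMMA 1.** *At every step, $\|r_{k+1}\|\le c(\kappa_k,\tau)\,d_k$.*

*Proof.* For vectors $x,w$ with $w^Tx>0$, let $R(x,w)=I-2xw^T/w^Tx$, and let $t$ be the tangent of the angle between them. In a suitable orthonormal basis, $R(x,w)$ is the direct sum of $\begin{pmatrix}-1&-2t\\0&1\end{pmatrix}$ and an identity matrix. Hence
$$
\|R(x,w)\|=t+\sqrt{1+t^2}=\exp(\operatorname{arsinh}t).
$$

Take $x=x_{k+1}$ and $w=-(A-\rho_kI)x=d_kx-r_{k+1}$, so that $t=\|r_{k+1}\|/d_k$. The vector
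$$
u=L_k^{-1}w=\mu_k(|\theta_k|y_k-f_k) \tag{3}
$$
makes an angle with $y_k$ whose tangent is less than $\tau$. Since $R(x,w)=L_k^{-T}R(y_k,u)L_k^T$, we get $\exp(\operatorname{arsinh}t)\le\sqrt{\kappa_k}\exp(\operatorname{arsinh}\tau)$. □

For $M=LL^T$, let $P_M(\rho)$ be the spectral projector of $L^{-1}(A-\rho I)L^{-T}$ for its nonpositive eigenvalues. By Sylvester's law of inertia, its rank is constant for $\lambda_j\le\rho<\lambda_{j+1}$. It is therefore continuous in $(M,\rho)$ on that range.

Morgan and Scott observed that a wrong limit would require starting vectors that are deficient in the lowest eigenvector of $W_k$. The second lemma makes this quantitative. The growth of the Ritz polynomial, on which it rests, is familiar from restarted Lanczos methods [16].

**LEMMA 2.** *The unit starting vector $v$ of the $k$th Lanczos loop satisfies*
$$
\|P_{M_k}(\rho_k)W_kv\|\le\sqrt3\,|\theta_k|.
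$$

*Proof.* Let $T$ be the compression of $W_k$ to the final Krylov subspace. We have $y_k=p(W_k)v=p(T)v$, where the zeros of the polynomial $p$ are the other Ritz values. Then $1=y_k^Tp(T)v=p(\theta_k)\,y_k^Tv$, so $|p(\theta_k)|\ge1$. All zeros of $p$ exceed $\theta_k$, and thus $|p|\ge1$ on $(-\infty,\theta_k]$.

Let $v_i$ be the components of $v$ in an orthonormal eigenbasis of $W_k$, with eigenvalues $\omega_i$. By (1),
$$
\sum_{\omega_i\le\theta_k}\omega_i^2v_i^2\le\|W_ky_k\|^2=\theta_k^2+\|f_k\|^2\le2\theta_k^2 .
$$
The terms with $\theta_k<\omega_i\le0$ contribute at most $\theta_k^2$. □

We now define the threshold. For a unit vector $x$, put
$$
q_M(x)=\|x\|_ML^{-1}x-L^Tx/\|x\|_M .
$$
This vector is orthogonal to $L^Tx$, and $\|q_M(x)\|^2=\|x\|_M^2\|x\|_{M^{-1}}^2-1$. Rearranging (3) with the help of (2) gives
$$
\frac{\mu_k}{d_k}L_k^{-1}r_{k+1}=q_{M_k}(x_{k+1})+\frac{f_k}{|\theta_k|}. \tag{4}
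$$
The first term on the right is present however accurately the inner problem is solved. For an eigenvalue $\lambda$, define
$$
\begin{aligned}
\tau_\lambda(M)&=\min\{\|P_M(\lambda)q_M(z)\|:\ Az=\lambda z,\ \|z\|=1\},\\
\tau_*(M)&=\min\{\tau_\lambda(M):\ \lambda\text{ interior}\},
\end{aligned}
$$
with $\tau_*=\infty$ if $s=2$. Scaling $M$ changes neither these numbers nor the iterates.

At the lowest eigenvector, $\|q_M(z)\|$ is the cotangent of the angle of distortion of [2], where distortion limits the region of guaranteed convergence. Here it is measured at the unwanted eigenvectors, and it helps.

## 3. Convergence of PL.

We begin with arbitrary sequences of preconditioners. Their condition numbers may be unbounded, and may for instance grow like $k^2$.

**THEOREM 1.** *If $\sum_k\kappa_k^{-1/2}=\infty$, then $\rho_k$ converges to an eigenvalue of $A$.*

*Proof.* The sequence is nonincreasing and bounded below. Suppose that its limit is not an eigenvalue. The norm $\|r_k\|$ is at least the distance from $\rho_k$ to the spectrum, so it is eventually at least some $a>0$. Lemma 1 then gives $d_k\ge\frac45a\kappa_k^{-1/2}$ for large $k$, which contradicts $\sum d_k<\infty$. □

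The next theorem gives the constant of quadratic convergence and bounds the time needed to reach the quadratic phase.

**THEOREM 2.** *Let $\lambda<\lambda'$ be consecutive eigenvalues, and let $\gamma=\lambda'-\lambda$.*

(a) *If $\lambda\le\rho_{k+1}<\rho_k\le\lambda'$, then*
$$
\rho_{k+1}-\lambda\le c(\kappa_k,\tau)^2(\rho_k-\lambda)^2/\gamma .
$$

(b) *Suppose that $\kappa_k\le\kappa$ for all $k$, and let $J=\lceil8\sqrt\kappa\,\rceil$. If $\rho_j\le\lambda'$ and $r_j\ne0$, then*
$$
\rho_k-\lambda\le\gamma\,16^{-2^{k-j-J}}\qquad\text{for all }k\ge j+J .
$$

*Proof.* The matrix $(A-\lambda I)(A-\lambda'I)$ is positive semidefinite. This gives Temple's inequality, which we combine with Lemma 1:
$$
(\rho_{k+1}-\lambda)(\lambda'-\rho_{k+1})\le\|r_{k+1}\|^2\le c(\kappa_k,\tau)^2d_k^2. \tag{5}
$$
Part (a) follows because $d_k\le\rho_k-\lambda$ and $d_k/(\lambda'-\rho_{k+1})\le(\rho_k-\lambda)/\gamma$.

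For (b) we may assume $\rho_k>\lambda$, so that no halt occurs between steps $j$ and $k$. Put $c=\frac54\sqrt\kappa$. For $j\le i\le k$, write $\rho_i-\lambda=\gamma\sin^2\alpha_i$ with $0<\alpha_i\le\pi/2$. Since $J\ge2\pi c$, some $i$ with $j\le i<j+J$ has
$$
0<\Delta\equiv\alpha_i-\alpha_{i+1}\le\frac1{4c}.
$$
Let $\alpha=\alpha_{i+1}$. By (5),
$$
\tfrac12\sin2\alpha\le c\sin\Delta\,\sin(2\alpha+\Delta)\le\tfrac14(\sin2\alpha+\Delta),
$$
so $\sin2\alpha\le\Delta$. If $\alpha\ge\pi/4$, we would have $\sin2\alpha\ge\frac4\pi(\frac\pi2-\alpha)>\Delta$. Hence $\alpha<\pi/4$, and $\sin\alpha\le\sin2\alpha\le1/(4c)$.

The quantity $c^2(\rho_{i+1}-\lambda)/\gamma$ is therefore at most $1/16$. By (a), each further step replaces it by at most its square. Since $c\ge1$, this proves (b). □

We come to the main result. Let $\delta$ and $\Gamma$ be the smallest and largest of the gaps $\lambda_{j+1}-\lambda_j$.

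**THEOREM 3.** *Let $M_k=M$ be fixed, with condition number $\kappa$, and suppose that $\tau<\tau_*(M)$. Put*
$$
h=\frac{\delta\min\{1,\tau_*(M)-\tau\}}{21\kappa^2},\qquad J=\lceil8\sqrt\kappa\,\rceil,\qquad J'=\lceil\log_2\log_{16}(\Gamma/h)\rceil .
$$
*Then for every $x_0$ that is not an eigenvector of $A$,*
$$
\rho_k-\lambda_1\le(\lambda_2-\lambda_1)\,16^{-2^{k-K}}\qquad\text{for all }k\ge K\equiv J+N(J+J'+2),
$$
*where $N\le s-2$ is the number of distinct interior eigenvalues below $\rho_0$.*

*Proof.* Scale $M$ so that its spectrum lies in $[1,\kappa]$. Drop the subscript $M$, and put $c=\frac54\sqrt\kappa$.

First, the algorithm can halt only at $\lambda_1$. If $r_{k+1}=0$, then (4) gives $\|q(x_{k+1})\|<\tau<\tau_*$, so the eigenvalue $\rho_{k+1}$ is not interior. It is not $\lambda_s$ either, because $\rho_{k+1}<\rho_0$.

Next we show that for each interior eigenvalue $\lambda$,
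$$
\rho_k\le\lambda+h\quad\text{implies}\quad\rho_{k+2}<\lambda. \tag{6}
$$
If this fails, then $\lambda\le\rho_{k+2}<\rho_{k+1}<\rho_k\le\lambda+h$. Write $x=x_{k+1}$, and note that $h\le\delta/2$.

The loop with index $k+1$ starts from $y_k$. By (2) and (4),
$$
W_{k+1}y_k=L^{-1}r_{k+1}/\mu_k=|\theta_k|\,q(x)+f_k .
$$
By (2) and (5), we have $|\theta_k|\ge d_k/\kappa$ and
$$
|\theta_{k+1}|\le d_{k+1}\le\rho_{k+1}-\lambda\le2c^2d_k^2/\delta .
$$
Since $d_k\le h$, Lemma 2 gives
$$
\|P(\rho_{k+1})q(x)\|\le\tau+\sqrt3\,\frac{|\theta_{k+1}|}{|\theta_k|}\le\tau+2\sqrt3\,\kappa c^2h/\delta. \tag{7}
$$

We now replace $\rho_{k+1}$ by $\lambda$. The matrices $W_{k+1}$ and $L^{-1}(A-\lambda I)L^{-T}$ differ in norm by at most $h$. The positive eigenvalues of the latter are at least $\delta/\kappa$, by the minimax principle. The projectors $P(\rho_{k+1})$ and $P(\lambda)$ have equal rank. By the $\sin\Theta$ theorem [4], their distance is at most the perturbation $h$ divided by the separation $\delta/\kappa$. As $\|q(x)\|\le\sqrt\kappa$,
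$$
\|(P(\lambda)-P(\rho_{k+1}))q(x)\|\le\kappa^{3/2}h/\delta. \tag{8}
$$

Last, we replace $x$ by an eigenvector. The component of $x$ orthogonal to the eigenspace of $\lambda$ has norm at most $2\|r_{k+1}\|/\delta\le2ch/\delta$. So some unit vector $z$ in that eigenspace has $\|x-z\|\le2\sqrt2\,ch/\delta$. On the unit sphere, each of the two terms defining $q$ has Lipschitz constant at most $2\sqrt\kappa$. Thus
$$
\|q(z)-q(x)\|\le8\sqrt{2\kappa}\,ch/\delta. \tag{9}
$$

Adding (7), (8), and (9) gives
$$
\tau_\lambda\le\tau+\left(\tfrac{25\sqrt3}{8}+1+10\sqrt2\right)\frac{\kappa^2h}{\delta}<\tau+\frac{21\kappa^2h}{\delta}\le\tau_* .
$$
This contradiction proves (6).

To finish, suppose that $\rho_j\le\lambda_{i+1}$ and $r_j\ne0$, where $\lambda_i$ is interior. Theorem 2(b) gives $\rho_{j+J+J'}\le\lambda_i+h$. By (6), two more steps bring the Rayleigh quotient below $\lambda_i$. Since $\rho_0\le\lambda_{N+2}$, after $N(J+J'+2)$ steps either $\lambda_1$ has been found exactly or Theorem 2(b) applies to the pair $\lambda_1,\lambda_2$. □

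The hypothesis cannot simply be dropped. If $M=I$, a starting vector orthogonal to the eigenspace of $\lambda_1$ stays orthogonal to it, and every $\tau_\lambda$ is zero. The next theorem shows that a zero threshold is exceptional, and that the threshold can be made large.

**THEOREM 4.** (a) *For every $A$, we have $\tau_*(M)>0$ on an open set of positive definite matrices whose complement has Lebesgue measure zero.*

(b) *Suppose that the interior eigenvalues of $A$ are simple, and let $M$ be any positive definite matrix. For almost every $w\in\mathbb R^n$,*
$$
\tau_*(M+\sigma ww^T)\to\infty\qquad\text{as }\sigma\to\infty .
$$
*For such $w$ and all sufficiently large $\sigma$, Theorem 3 therefore applies with $\tau=1$ to the preconditioner $M+\sigma ww^T$.*

*Proof.* It suffices to treat one interior eigenvalue $\lambda$. We use the fact that a real analytic function on a connected open set vanishes either identically or only on a null set.

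Let $u_i$ be an $M$-orthonormal basis with $(A-\lambda I)u_i=\omega_iMu_i$. The vectors $L^Tu_i$ with $\omega_i\le0$ are an orthonormal basis for the range of $P_M(\lambda)$. If $z$ is a unit eigenvector for $\lambda$ and $\mu=\|z\|_M$, then
$$
(L^Tu_i)^Tq_M(z)=\mu\,u_i^Tz-u_i^TMz/\mu. \tag{10}
$$
The last term vanishes when $\omega_i\ne0$. Put $G=\sum_{\omega_i<0}u_iu_i^T$. The matrix $GM$ is the spectral projector of $M^{-1}(A-\lambda I)$ for its negative eigenvalues. Their number does not depend on $M$, so $G$ is analytic in $M$.

For (a), let the $\nu$ columns of $Z$ be an orthonormal basis for the eigenspace of $\lambda$, and let $C=Z^TMZ$. If $P_M(\lambda)q_M(Za)=0$ for a unit vector $a$, then (10) gives $Ca=\mu^2a$ and $GZa=0$. Hence $\tau_\lambda(M)=0$ implies that
$$
D=\sum_{j=0}^{\nu-1}C^jZ^TGZC^j
$$
is singular. Since $\det D$ is analytic in $M$, we need only one $M$ with $D$ nonsingular.

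Let $z_1$ be a unit eigenvector for $\lambda_1$. In the basis $(z_1,Z)$ take
$$
M=\begin{pmatrix}1&b^T\\b&C\end{pmatrix},
$$
and let $M$ be the identity on the orthogonal complement. Here $C$ is diagonal with distinct positive entries, and $b$ is small with no zero entry. The vector $u=z_1-ZC^{-1}b$ satisfies
$$
(A-\lambda I)u=(\lambda_1-\lambda)z_1,\qquad Mu=(1-b^TC^{-1}b)z_1 .
$$
So a multiple of $u$ can be taken as one of the $u_i$ with $\omega_i<0$. The vectors $C^jZ^Tu=-C^{j-1}b$, $0\le j<\nu$, span $\mathbb R^\nu$. Thus $D$ is positive definite, which proves (a).

For (b), use orthonormal coordinates $x=(\xi,\hat x)$ in which $z$ is the first basis vector. Then $A-\lambda I=0\oplus H$ with $H$ nonsingular. Completing the square gives
$$
x^TMx=m(\xi+p^T\hat x)^2+\hat x^TS\hat x, \tag{11}
$$
with $m>0$ and $S$ positive definite. The $u_i$ with $\omega_i\ne0$ are $(-p^Tv_i,v_i)$, where the $v_i$ are $S$-orthonormal and $Hv_i=\omega_iSv_i$. By (10),
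$$
\tau_\lambda(M)^2=m\,p^T\hat G(S)p,\qquad \hat G(S)=\sum_{\omega_i<0}v_iv_i^T .
$$
As before, $\hat G$ is analytic.

Write $w=w_0(1,\hat w)$ with $w_0\ne0$, and let $m'=\sigma w_0^2$. Adding $\sigma ww^T$ to $M$ changes $m$, $p$, and $S$ into
$$
m+m',\qquad\frac{mp+m'\hat w}{m+m'},\qquad S+\frac{mm'}{m+m'}(\hat w-p)(\hat w-p)^T .
$$
Consequently,
$$
\frac{\tau_\lambda(M+\sigma ww^T)^2}{\sigma w_0^2}\ \longrightarrow\ \hat w^T\hat G\big(S+m(\hat w-p)(\hat w-p)^T\big)\hat w .
$$
The limit is a nonnegative analytic function of $\hat w$. To see that it is not identically zero, number the eigenvectors so that $\omega_1<0$, and take $\hat w=p+\alpha Sv_1$ with $\alpha\ne-p^Tv_1$. Then $v_1$ is an eigenvector of the modified pencil with eigenvalue $\omega_1/(1+m\alpha^2)<0$, and $\hat w^Tv_1\ne0$. So the limit is positive for almost every $\hat w$. □

If a fresh rank-one term is drawn at each step, it can be arbitrarily small, and no condition on $A$ or on the threshold is needed. The use of noise to avoid unstable points is an old idea; see, for example, [13].

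**THEOREM 5.** *Let $M_k=\hat M_k+w_kw_k^T$, where the $w_k$ are independent and uniformly distributed in a ball $\|w\|\le\eta$, $\eta>0$. The symmetric matrix $\hat M_k$ may depend measurably on all earlier steps, provided that its spectrum lies in a fixed interval $[a,b]\subset(0,\infty)$. Then for every $x_0$ and every $\tau\in(0,1]$, with probability one either the algorithm halts at an exact eigenvector or $\rho_k$ converges quadratically to $\lambda_1$.*

*Proof.* Fix an interior eigenvalue $\lambda$, and let $\phi(M,\rho,r)=\|P_M(\rho)L^{-1}r\|$. In the notation of the last proof,
$$
\phi(M,\lambda,r)^2=\sum_{\omega_i\le0}(u_i^Tr)^2 .
$$

We claim that for each $M$ and each unit vector $r$, some $w$ with $\|w\|<\eta$ has $\phi(M+ww^T,\lambda,r)>0$. If $w=0$ does not serve, then $\tilde r_i\equiv u_i^Tr$ vanishes whenever $\omega_i\le0$. Let $\omega_1<0$, and take $w=\alpha(Mu_1+r)$ with $\alpha>0$ small. In the basis $u_i$, the new pencil is $(\Omega,I+\tilde w\tilde w^T)$, where $\Omega=\operatorname{Diag}(\omega_i)$, $\tilde w=\alpha(e_1+\tilde r)$, and $e_1$ is the first coordinate vector.

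Consider the span of $e_1$ and the coordinate vectors with $\omega_i>0$. It is invariant under both matrices of the pencil. By inertia, it contains an eigenvector $u$ with eigenvalue $\omega<0$:
$$
(\Omega-\omega I)u=\omega(\tilde w^Tu)\tilde w .
$$
Here $\tilde w^Tu\ne0$, since otherwise $u$ would be a multiple of $e_1$, and $\tilde w^Te_1\ne0$. Therefore
$$
\tilde r^Tu=\alpha\omega(\tilde w^Tu)\sum_{\omega_i>0}\frac{\tilde r_i^2}{\omega_i-\omega}\ne0,
$$
which proves the claim.

The mean of $\phi(M+ww^T,\lambda,r)$ over $w$ is thus positive and continuous on the compact set of admissible pairs $(M,r)$. Since $\phi$ is bounded there, some $\epsilon>0$ has the following property: conditionally on any past with $r_k\ne0$, the inequality
$$
\phi(M_k,\lambda,r_k/\|r_k\|)\ge\epsilon \tag{12}
$$
has probability at least $\epsilon$. By the conditional Borel–Cantelli lemma, almost surely either the algorithm halts or (12) holds infinitely often.

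Now suppose that there is no halt and that $\rho_k\to\lambda$. By (5), $r_k\to0$ and $d_k\le\rho_k-\lambda=O(\|r_k\|^2)$. Lemma 2 and (2) give $\phi(M_k,\rho_k,r_k)=O(d_k)$. Hence $\phi(M_k,\rho_k,r_k/\|r_k\|)\to0$. Because $\rho_k$ decreases to $\lambda$, uniform continuity shows that (12) fails for all large $k$. So this event has probability zero, and Theorems 1 and 2 complete the proof. □

## 4. Implementation and examples.

The proofs above use only that (1) holds for the accepted Ritz pair. The test may therefore be checked at intervals, as is done in [12]. Any factorization $M=LL^T$ gives the same iterates, and a rank-one term adds only $O(n)$ operations to a Lanczos step. Freitag and Spence [6] use such terms with the opposite aim of making the current vector nearly an eigenvector of the preconditioner.

The value of $\tau_*$ will not usually be known. One can instead use tolerances that tend to zero, such as $1/(k+1)$. For almost every fixed $M$, Theorem 3 then applies from some step on, unless an exact eigenvector has already been reached.

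For a small illustration, let
$$
A=\operatorname{Diag}(0,1,2),\qquad M=\begin{pmatrix}1&b\\b&1\end{pmatrix}\oplus1,\qquad|b|<1 .
$$
Then $\tau_*=|b|/\sqrt{1-b^2}$. For $b=4/5$, the algorithm of [12] converges to the eigenvalue 0 from every vector that is not an eigenvector, including those with first component zero.

The following examples show that the theorems are sharp.

*Example 1 (the growth condition).* Let $A=\operatorname{Diag}(0,1)$. Choose any strictly decreasing sequence $\rho_k$ in $(0,1)$, and unit vectors $x_k$ with these Rayleigh quotients. Put $t=\|r_{k+1}\|/d_k\le1/(2d_k)$. In the orthonormal basis $x_{k+1},\,-r_{k+1}/\|r_{k+1}\|$, define
$$
M_k=\begin{pmatrix}1&t\\t&1+2t^2\end{pmatrix}.
$$
Then $(A-\rho_kI)x_{k+1}=-d_kM_kx_{k+1}$. The matrix $W_k$ has just one negative eigenvalue, and the Lanczos loop finds it exactly at its second step. So PL produces the chosen sequence, up to signs. Moreover,
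$$
\kappa_k\le(\operatorname{tr}M_k)^2/\det M_k=4(1+t^2)\le5/d_k^2 .
$$

Given numbers $b_k\ge1$ with $\sum b_k^{-1/2}<\infty$, take $\rho_0=3/4$, and let the $d_k$ be proportional to $b_k^{-1/2}$ with sum $1/2$. Then $\kappa_k=O(b_k)$, but $\rho_k\to1/4$. Thus no order of growth excluded by Theorem 1 ensures convergence. Taking $d_k=\sqrt{5/\kappa}$ until $\rho_k$ passes $1/4$ shows, for large $\kappa$, that the order $\sqrt\kappa$ of $J$ in Theorem 2 is also needed.

The other two examples require a description of the Lanczos loop near an eigenvector. Fix $M$, and put $W(\rho)=L^{-1}(A-\rho I)L^{-T}$ and $B=L^{-1}L^{-T}$. Let $(\lambda,z)$ be an eigenpair of $A$, with $\|z\|=1$, such that $W(\lambda)$ has simple eigenvalues.

For $\rho$ near $\lambda$, let $\omega_i(\rho)$ and $e_i(\rho)$, $0\le i<n$, be analytic eigenvalues and orthonormal eigenvectors of $W(\rho)$. Values at $\lambda$ are written without an argument, and $e_0=L^Tz/\|z\|_M$. Put
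$$
\beta=e_0^TBe_0,\qquad g_i=e_i^TBe_0/\omega_i\quad(i\ge1).
$$
First-order perturbation theory gives
$$
\omega_0(\lambda+\varepsilon)=-\beta\varepsilon+O(\varepsilon^2),\qquad e_0(\lambda+\varepsilon)=e_0+\varepsilon\sum_{i\ge1}g_ie_i+O(\varepsilon^2). \tag{13}
$$
Also $q_M(z)=Be_0/\beta-e_0$, so
$$
\beta^2\tau_\lambda^2=\sum_{\omega_i<0}\omega_i^2g_i^2. \tag{14}
$$

Every vector near $e_0$ is a multiple of
$$
v(a)=e_0(\rho)+\sum_{i\ge1}a_ie_i(\rho),
$$
where $\rho$ is the Rayleigh quotient of $L^{-T}v(a)$ with respect to $A$. The coordinates $a$ determine $\rho=\lambda+\varepsilon(a)$ through the equation $\omega_0(\rho)+\sum\omega_i(\rho)a_i^2=0$. By the implicit function theorem,
$$
\varepsilon(a)=\beta^{-1}\sum_{i\ge1}\omega_ia_i^2+O(\|a\|^4). \tag{15}
$$

**LEMMA 3.** *Split $\{1,\dots,n-1\}$ into sets $\mathcal F$ and $\mathcal S$, where $\mathcal F$ has $\ell\ge1$ elements and $\omega_i>0$ on $\mathcal F$. For a fixed $C$ and small $t>0$, suppose that*
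$$
t/C\le|a_i|\le Ct\quad(i\in\mathcal F),\qquad|a_i|\le Ct^2\quad(i\in\mathcal S).
$$
*Then the Lanczos loop started from $v(a)$ fails test (1) during its first $\ell$ steps. After $\ell+1$ steps, its smallest Ritz pair and residual satisfy*
$$
\begin{aligned}
\theta&=-\beta\varepsilon(a)+O(t^4),\\
y&=e_0(\rho)+\sum_{i\in\mathcal S}\pi_ia_ie_i(\rho)+O(t^3),\\
f&=\sum_{i\in\mathcal S}\omega_i\pi_ia_ie_i+O(t^3),
\end{aligned}
$$
*where $\pi_i=\prod_{j\in\mathcal F}(1-\omega_i/\omega_j)$. The estimates are uniform in $a$, and the Ritz pair is continuous in $a$.*

*Proof.* Write $W=W(\rho)$ and $v=v(a)$, and consider step $m\le\ell+1$. The Krylov subspace has dimension $m$. Its Ritz values are simple, which gives continuity.

Let $U$ consist of the vectors $p(W)v$ with $\deg p<m$ and $p(\omega_0(\rho))=0$. Such a polynomial is controlled by its values at the separated nodes $\omega_i(\rho)$, $i\in\mathcal F$. Hence each $u\in U$ has $\mathcal S$-components of size $O(t)\|u\|$, and it has no component along $e_0(\rho)$. It follows that $W$ is positive definite on $U$, uniformly for small $t$.

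Since $\theta\le0$, the Ritz vector is not in $U$. Let $\hat y$ be any vector of the Krylov subspace whose component along $e_0(\rho)$ is 1. The Ritz vector is then a multiple of $\hat y+u$ for some $u\in U$. The Galerkin condition $u^T(W-\theta I)(\hat y+u)=0$ gives
$$
\|u\|^2=O\big(|u^T(W-\theta I)\hat y|\big). \tag{16}
$$

For $m\le\ell$, take $\hat y=v$. Then $u=O(t)$ by (16), and so $\theta=O(t^2)$. On the other hand, $v+u=p(W)v$ with $\deg p<\ell$ and $p(\omega_0(\rho))=1$. By Lagrange interpolation, $\max_{i\in\mathcal F}|p(\omega_i(\rho))|$ is bounded away from zero. The residual norm is therefore at least a constant times $t$, and the test fails.

For $m=\ell+1$, take $\hat y=p(W)v$, where $p$ vanishes at the $\ell$ nodes and $p(\omega_0(\rho))=1$. Then
$$
\hat y=e_0(\rho)+\sum_{i\in\mathcal S}\big(\pi_i+O(t^2)\big)a_ie_i(\rho).
$$
Now (16) gives $u=O(t^3)$, and the three expansions follow. □

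*Example 2 (the quadratic constant).* Fix $\kappa\ge1$ and $\tau$. Let $c=c(\kappa,\tau)$, and choose $\psi\in(0,\pi/2)$ with $\cot\psi=c$. Take $A=\operatorname{Diag}(0,\gamma,\Lambda)$ and $M=M'\oplus1$, where
$$
M'=\frac{\kappa+1}2I+\frac{\kappa-1}2\begin{pmatrix}-\cos\psi&\sin\psi\\\sin\psi&\cos\psi\end{pmatrix}.
$$
The condition number of $M$ is $\kappa$. Let $\lambda=0$, let $\omega_1$ be the positive eigenvalue of the leading block of $W(0)$, and take $\omega_2=\Lambda>\max\{\gamma,\omega_1\}$. Denote the entries of $M$ by $m_{ij}$. With a suitable sign for $e_1$,
$$
q_M(z)=(m_{12}/\sqrt\kappa)\,e_1,\qquad\|Le_1\|^2=\kappa/m_{11}.
$$

Apply Lemma 3 with $\mathcal F=\{2\}$, $a_2=t$, and $a_1=\alpha t^2$. Since $\pi_1\ne0$, we can choose $\alpha$ so that $f/|\theta|\to\xi e_1$ as $t\to0$, for any prescribed $\xi\in(0,\tau)$. The loop then stops at its second step. By (4),
$$
\frac{\|r_1\|}{d_0}\to\frac{m_{12}+\xi\sqrt\kappa}{m_{11}}. \tag{17}
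$$
The last two components of $x_1$ are $O(t^2)$ and $O(t^3)$, so $\|r_1\|^2=\gamma\rho_1+O(t^6)$. Also $d_0=\rho_0+O(t^4)$, and $\rho_0$ has exact order $t^2$. Thus $\gamma\rho_1/\rho_0^2$ tends to the square of the limit in (17).

The subtraction formula for the hyperbolic sine gives
$$
\tau\sqrt\kappa=\frac{\kappa+1}2\,c-\frac{\kappa-1}2\sqrt{1+c^2}=c\,m_{11}-m_{12}.
$$
So the limit in (17) tends to $c$ as $\xi\to\tau$. The constant in Theorem 2(a) cannot be lowered for any $\kappa$ and $\tau$.

*Example 3 (the threshold).* Let $\lambda$ be an interior eigenvalue for which $W(\lambda)$ has simple eigenvalues and all $g_i$ are nonzero. Suppose that $\tau>\tau_\lambda(M)$. We construct an infinite PL iteration converging to $\lambda$.

Let $\mathcal F$ and $\mathcal S$ index the positive and the negative $\omega_i$, respectively. Let $\Pi=\operatorname{Diag}(\pi_i)_{i\in\mathcal S}$; its diagonal entries exceed 1. Let $\Phi(a)$ be the coordinates of the Ritz vector in Lemma 3. The new Rayleigh quotient is $\lambda+O(t^4)$, so (13) gives
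$$
\Phi(a)_{\mathcal F}=\varepsilon(a)g_{\mathcal F}+O(t^3),\qquad\Phi(a)_{\mathcal S}=\Pi a_{\mathcal S}+\varepsilon(a)g_{\mathcal S}+O(t^3). \tag{18}
$$

Put $E=\beta^{-1}\sum_{\mathcal F}\omega_ig_i^2>0$ and $R=3E\|g_{\mathcal S}\|+1$. Let $X$ be the set of sequences $b=(b_0,b_1,\dots)$ in $\mathbb R^{\mathcal S}$ with all $\|b_k\|\le R$. It is convex, and compact in the product topology. Fix a small $t_0>0$, set $a^{(0)}_{\mathcal F}=t_0g_{\mathcal F}$, and for $b\in X$ define
$$
a^{(k)}_{\mathcal S}=t_k^2b_k,\qquad t_{k+1}=\varepsilon(a^{(k)}),\qquad a^{(k+1)}_{\mathcal F}=\Phi(a^{(k)})_{\mathcal F}.
$$
If $t_0$ is small enough, then for all $b$ and $k$,
$$
|a_i^{(k)}-t_kg_i|\le\tfrac12t_k|g_i|\quad(i\in\mathcal F),\qquad E/5\le t_{k+1}/t_k^2\le3E .
$$
Indeed, the first inequality implies the second by (15). The second gives $t_{k+1}\le t_k/2$ and, by (18), the first inequality at the next index.

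Define a map $\mathcal T$ on $X$ by
$$
\mathcal T(b)_k=b_k-t_k^{-2}\,\Pi^{-1}\big(\Phi(a^{(k)})_{\mathcal S}-t_{k+1}^2b_{k+1}\big).
$$
By (18), this equals $-(t_{k+1}/t_k^2)\Pi^{-1}g_{\mathcal S}+O(t_k)$. So $\mathcal T$ maps $X$ into itself when $t_0$ is small. Each entry of $\mathcal T(b)$ depends continuously on finitely many entries of $b$. By the Schauder–Tychonoff theorem, $\mathcal T$ has a fixed point.

At the fixed point, $a^{(k+1)}=\Phi(a^{(k)})$ for all $k$. In particular $\Phi(a^{(k)})_{\mathcal S}=O(t_k^4)$, so (18) gives $\Pi a^{(k)}_{\mathcal S}=-t_{k+1}g_{\mathcal S}+O(t_k^3)$. By Lemma 3 and (14),
$$
\|f_k\|/|\theta_k|=\tau_\lambda+O(t_k)<\tau
$$
for all $k$, provided that $t_0$ is small. Each Lanczos loop therefore stops after exactly $\ell+1$ steps. The sequence is a PL iteration that never halts, and $\rho_k=\lambda+t_{k+1}\to\lambda$.

For a simple interior eigenvalue, the assumptions on $W(\lambda)$ and the $g_i$ hold for almost every $M$. They say that $M^{-1}z$ is a cyclic vector for $M^{-1}(A-\lambda I)$, which is the nonvanishing of a determinant analytic in $M$. They are satisfied if, in (11), the matrices $H$ and $S$ are diagonal with distinct ratios of their diagonal entries and $p$ has no zero entry.

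Thus, if the interior eigenvalues of $A$ are simple, then for almost every $M$ the conclusion of Theorem 3 fails whenever $\tau>\tau_*(M)$.

## 5. Conclusion.

With a fixed preconditioner and an inner tolerance below $\tau_*(M)$, the PL Algorithm finds the smallest eigenvalue from every starting vector that is not an eigenvector. The number of outer iterations needed for a given accuracy is bounded independently of that vector. For matrices with simple interior eigenvalues, the threshold is generically exact, and a rank-one change of the preconditioner brings the original tolerance below it.

Several questions remain. For a fixed $M$ with $\tau\ge\tau_*(M)$, we have not shown that the starting vectors leading to a wrong eigenvalue form a null set. We have not bounded the length of the inner loops, which may grow when the tolerance is small or the rank-one term is large. It would also be useful to have computable lower bounds for $\tau_*$, and to know how much of Theorem 3 survives rounding errors.
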